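\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}

\begin{document}
\title{Robust Estimation for Non-Homogeneous Observations and Linear Mixed Models: A Sharp Minimax Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The groups of a Linear Mixed Model (LMM) are independent but carry unequal amounts of information. We determine how accurately the parameters can be estimated when $m$ groups are replaced by arbitrary values. The answer holds for general models of finite dimension with independent non-homogeneous observations. It is given by a divergence, measured in numbers of outliers, which is computed from likelihood ratios clipped to a common width. We show that the minimax error of any real parameter is one half of its modulus of continuity in this divergence. No constant factor is lost, in the error or in the number of outliers: the upper and lower bounds differ only by explicit corrections to $m$ and to the confidence level. A single estimator, which does not use $m$, attains the local bound within a factor of two for all losses and all $m$. For every LMM with $d$ parameters and $N$ responses, however unbalanced, we obtain the minimax error of each fixed effect and each variance component up to a factor $1\pm\eta$ and $O(d/\eta^2)$ outlying groups, at all error probabilities below $(2N)^{-Cd/\eta^2}$. We also give the rates in closed form and illustrate them on the one-way model.

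\bigskip\noindent\textbf{Keywords:} Linear Mixed Models, Minimax Estimation, Non-Homogeneous Observations, Robustness.
\end{abstract}

\section{Introduction}

Clustered and longitudinal data consist of independent groups whose sizes and covariates differ. Under a \emph{Linear Mixed Model} (LMM), a few groups may hold most of the information on a parameter. Efficiency requires that they receive large weights, and large weights make them dangerous if they are outlying. We ask for the best possible compromise, for a given design and a given number of outlying groups.

Maximum likelihood can be ruined by one such group, and several alternatives are available. \citet{RW95} and \citet{Ko16} modify the score equations, and \citet{SHW24} use a hierarchical $\gamma$-divergence. High breakdown estimators were introduced by \citet{CV06}. Their theory, due to \citet{LGR23} and \citet{Lo25}, concerns balanced designs.

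\citet{SGBA20} view the LMM as a model with independent non-homogeneous observations. They apply the minimum density power divergence estimator of \citet{BHHJ98} in the form given by \citet{GB13}; see \citet{JRBG25} for its breakdown point. For groups of common size $p$ they propose the tuning constants $1/(p+1)$ and $2/p$ on the basis of sensitivity measures. They list unequal groups, generalized LMMs and testing as directions for further work. Their comparison is made within one family of estimators and for infinitesimal contamination, so it leaves open what the best estimator can achieve.

Sharp answers exist in special situations. \citet{Hu68} solved the finite sample problem for one location parameter, and \citet{Ri94} treats shrinking neighbourhoods of smooth models. General theories give bounds in one fixed distance; see \citet{CGR16} for identically distributed data. The closest results are those for $n$ non-homogeneous observations and a model of dimension $\nu$. The $\rho$-estimators of \citet{BBS17} and \citet{BB18} bound the sum of squared Hellinger errors by a multiple of $m+\nu\ln n$. The estimator of \citet{Ba21} bounds the sum of total variation errors by a multiple of $m+\sqrt{\nu n}$. We will see that, even together, these two bounds can miss the rate for a variance component by a power of $n$. Recent rates for particular problems concern unequal corruption probabilities \citep{CLC25}, contaminated batches \citep{NBY26} and Gaussian means near the breakdown point \citep{PN26}.

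In the present work we identify the divergence that governs the general problem. Theorem~\ref{th:test} shows that it determines which pairs of parameters can be told apart in the presence of $m$ outliers. Theorem~\ref{th:main}, the main result, shows that one procedure separates essentially all such pairs at once. The minimax error of every real parameter follows, with its exact constant. No smoothness, balance or smallness of $m/n$ is assumed. Theorems~\ref{th:lmm} and \ref{th:rate} apply the theory to all LMM designs.

Several ingredients are borrowed. The clipped likelihood ratio is due to \citet{Hu65}; for later developments see \citet{CKMSU19}, \citet{VPJ26} and \citet{SR26}. Relative entropy is combined with transport costs by \citet{Ma86} and \citet{LMS18}. For identically distributed data, this combination appears in the error exponents of \citet{BT16} and the confidence sets of \citet{CVB24}. Estimators were built from tests by \citet{LC73} and \citet{Bi83}, and moduli of continuity were used by \citet{DL91}. Scoring a parameter by a number of changed observations is an idea of \citet{AD20}. What is new is the finite sample theorem for estimation, with sharp constants and arbitrary non-homogeneous observations.

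Section~\ref{sec:general} develops the general theory, Section~\ref{sec:lmm} treats the LMM, and Section~\ref{sec:concl} concludes. The theorems are proved in the Supplementary Material. Throughout, $C$ and $c$ are positive universal constants whose values may change.

\section{The outlier divergence for independent non-homogeneous observations}
\label{sec:general}

Let $Y_1,\dots,Y_n$ be independent, where $Y_i$ has distribution $P_{i,\theta}$ and density $f_{i,\theta}$, $\theta\in\Theta$. We observe a vector $\tilde Y$ that differs from $Y$ in at most $m$ coordinates, and say that there are $m$ \emph{outliers}. Their positions and values may depend on $Y$, on $\theta$ and on further randomness. All spaces are standard Borel and all families of functions are jointly Borel. The suprema below are then universally measurable, and minimizers can be chosen to be so.

Write $\|P-Q\|=\sup_E|P(E)-Q(E)|$, and let $K(R,P)=\int\ln(dR/dP)\,dR$ be the Kullback--Leibler divergence. For $\xi>0$ define the \emph{outlier divergence}
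\begin{equation}\label{eq:D}
D_\xi(\theta,\theta')=\min\Big\{\sum_{i=1}^n\|R_i-S_i\|:\ \sum_{i=1}^nK(R_i,P_{i,\theta})\le\xi,\ \ \sum_{i=1}^nK(S_i,P_{i,\theta'})\le\xi\Big\}.
\end{equation}
The minimum is over probability measures $R_i,S_i$. It is attained because Kullback--Leibler balls are weakly compact in $L^1$. The constraints allow each sample a fluctuation of probability about $e^{-\xi}$, and the objective counts the observations that must still be changed to make the samples agree.

\subsection{Clipped likelihood ratios and testing}

Let $p,q$ be densities and let $s,t>0$. With the convention $0/0=1$, put
\[
\psi_a=\min\{\max(\ln(q/p),a),\,a+s+t\},\qquad -s-t\le a\le0,
\]
and choose the offset $a$ so that
\begin{equation}\label{eq:offset}
\int e^{s\psi_a/(s+t)}\,p=\int e^{-t\psi_a/(s+t)}\,q .
\end{equation}
The difference of the two sides is continuous and nondecreasing in $a$. It is nonpositive at $-s-t$ and nonnegative at $0$. The solutions therefore form a closed interval, and we take its midpoint. Define
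\begin{equation}\label{eq:g}
g=\frac{\psi_a-a}{s+t}\in[0,1],\qquad
d_{s,t}(p,q)=-\frac1s\ln\int e^{sg}p-\frac1t\ln\int e^{-tg}q .
\end{equation}
Exchanging $(p,s)$ with $(q,t)$ turns $g$ into $1-g$ at every point. In Section SM--1 we show that
\begin{equation}\label{eq:dual}
D_\xi(\theta,\theta')=\sup_{s,t>0}\Big\{\sum_{i=1}^nd_{s,t}(f_{i,\theta},f_{i,\theta'})-\frac\xi s-\frac\xi t\Big\}.
\end{equation}
Thus (\ref{eq:D}) reduces to an optimization over two scalars. The clipping width $s+t$ is the same for all observations, whatever their dimension or precision.

\begin{theorem}\label{th:test}
Consider testing $\theta$ against $\theta'$ with $m$ outliers. Let $\xi>0$ and $A\ge2$.
\begin{itemize}
\item[(i)] If $D_\xi(\theta,\theta')>2m$, there is a test whose two error probabilities are at most $e^{-\xi}$ under every contamination.
\item[(ii)] If $D_\xi(\theta,\theta')\le2m-2\xi/A$, there are contaminations under which every test has an error probability larger than $\exp\{-(\sqrt\xi+2\sqrt A)^2\}$.
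\end{itemize}
\end{theorem}

\subsection{The estimator}

We make one assumption, on the dimension of the model. It involves numbers $\nu\ge1$ and $A\ge\max(2,\ln n)$.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} For every $\theta$ and $\zeta\in(0,e^{-A}]$, consider the functions
\[
L_{\theta'}(i,y)=\min\{f_{i,\theta'}(y)/f_{i,\theta}(y),\,1/\zeta\},\qquad\theta'\in\Theta,
\]
on the set where $f_{i,\theta}(y)>0$. There are functions $\bar L_{\theta'}$ with $|\bar L_{\theta'}-L_{\theta'}|\le\zeta$ which have at most $(b/\zeta)^\nu$ distinct restrictions to any set of $b\ge1$ points.
\end{enumerate}

If the functions $(i,y)\mapsto f_{i,\theta}(y)$ form a Vapnik--Chervonenkis (VC) subgraph class of dimension $V\ge1$, then \ref{A1} holds with $\nu=3V$ and $A=\max(2,\ln n)$. This is the usual assumption for $\rho$-estimators. Models with Lipschitz log-densities, such as logistic mixed models with bounded parameters and covariates, also satisfy \ref{A1}; see Section SM--6.

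Fix an error probability $e^{-\xi}$. For a universal constant $C_0\ge2$, put
\begin{equation}\label{eq:xi}
\xi_\pm=\big(\sqrt\xi\pm C_0\sqrt{\nu A}\big)^2,\qquad \kappa=\lceil\xi_+/A\rceil .
\end{equation}
For $\theta,\theta'\in\Theta$ and integers $j,k\in[\kappa,n]$, let $g_i$ be the function (\ref{eq:g}) for $(f_{i,\theta},f_{i,\theta'})$ with $s=\xi_+/j$ and $t=\xi_+/k$. Set
\[
T_{jk}(\theta,\theta';y)=\sum_{i=1}^n\Big[g_i(y_i)-\frac1s\ln\int e^{sg_i}f_{i,\theta}\Big]-j .
\]
Let $M(\theta;y)$ be the least nonnegative integer that bounds $T_{jk}(\theta,\theta';y)$ for all $\theta',j,k$. It is a lower estimate of the number of outliers needed to explain $y$ under $\theta$. The estimator and the confidence sets are
\[
\hat\theta\in\arg\min_\theta M(\theta;\tilde Y),\qquad
\mathcal C_m=\{\theta:M(\theta;\tilde Y)\le m\}.
\]
The estimator uses neither a density estimate nor the value of $m$.

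\begin{theorem}\label{th:main}
There is a universal constant $C_0$ such that the following holds under \ref{A1}, for every $\xi>0$.
\begin{itemize}
\item[(i)] For all $y,\theta,\theta'$, we have $D_{\xi_+}(\theta,\theta')\le M(\theta;y)+M(\theta';y)+2\kappa$.
\item[(ii)] For every $\theta$ there is an event of probability at least $1-e^{-\xi}$ on which, for all $m$ and all $\tilde Y$ with $m$ outliers,
\begin{equation}\label{eq:main}
\theta\in\mathcal C_m\qquad\text{and}\qquad D_{\xi_+}(\theta,\hat\theta)\le2m+2\kappa .
\end{equation}
\end{itemize}
\end{theorem}

For $\xi\le\nu A$ we have $\kappa=O(\nu)$. In general, neither a term of order $\nu$ in $\kappa$ nor a term of order $\ln n$ in $\xi_+$ can be avoided (Section SM--6).

\subsection{Minimax optimality}

Let $\varphi:\Theta\to\mathbb R$. Define $r^*(m,\xi)$ as the infimum of the $r$ for which some estimator is within $r$ of $\varphi(\theta)$ with probability at least $1-e^{-\xi}$, for all $\theta$ and all contaminations with $m$ outliers. Define the modulus
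\[
\omega(m,\xi)=\sup\{\varphi(\theta)-\varphi(\theta'):D_\xi(\theta,\theta')\le2m\}.
\]

\begin{corollary}\label{cor}
Under \ref{A1},
\begin{equation}\label{eq:minimax}
\tfrac12\,\omega(m-\kappa,\xi_-)\ \le\ r^*(m,\xi)\ \le\ \tfrac12\,\omega(m+\kappa,\xi_+),
\end{equation}
where the lower bound requires $m\ge\kappa$ and $\xi>C_0^2\nu A$. The upper bound is achieved by the midrange of $\varphi(\mathcal C_m)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:main}, the set $\varphi(\mathcal C_m)$ has diameter at most $\omega(m+\kappa,\xi_+)$ and contains $\varphi(\theta)$ with probability at least $1-e^{-\xi}$. Conversely, an estimator of accuracy $r$ tests any pair with $\varphi(\theta)-\varphi(\theta')>2r$, with error probabilities at most $e^{-\xi}$. Since $(\sqrt{\xi_-}+2\sqrt A)^2\le\xi$, Theorem~\ref{th:test}(ii) gives $D_{\xi_-}(\theta,\theta')>2m-2\kappa$ for every such pair.
\end{proof}

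The estimator $\hat\theta$ is also locally optimal, for all losses and all $m$ at once. Let $\ell$ be a pseudo-metric on $\Theta$. By (\ref{eq:main}), $\ell(\theta,\hat\theta)$ is at most the supremum of $\ell(\theta,\theta')$ over the $\theta'$ with $D_{\xi_+}(\theta,\theta')\le2m+2\kappa$. Take any such $\theta'$ and allow $m+2\kappa$ outliers. By Theorem~\ref{th:test}(ii), every estimator then errs by at least $\ell(\theta,\theta')/2$, at $\theta$ or at $\theta'$, with probability larger than $\exp\{-(\sqrt{\xi_+}+2\sqrt A)^2\}$. This holds even for an estimator that knows $m$ and the two candidates.

The two bounds mentioned in the Introduction follow from (\ref{eq:main}), the second up to a logarithm. Let $h^2=1-\int\sqrt{pq}$, which is at most the total variation distance and at most $K/2$. The triangle and Pinsker inequalities give
\begin{equation}\label{eq:old}
\sum_ih^2(P_{i,\theta},P_{i,\theta'})\le3(D_\xi+\xi),\qquad
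D_\xi\le\sum_i\|P_{i,\theta}-P_{i,\theta'}\|\le D_\xi+\sqrt{2n\xi}.
\end{equation}

\section{The estimator for Linear Mixed Models}
\label{sec:lmm}

We now take the model of \citet{SGBA20},
\begin{equation}\label{eq:lmm}
Y_i\sim N_{n_i}(X_i\beta,V_i),\qquad V_i=\sigma_0^2I_{n_i}+\sum_{j=1}^r\sigma_j^2Z_{ij}Z_{ij}^\top,\qquad i=1,\dots,n,
\end{equation}
with $\sigma_0^2>0$ and $\sigma_j^2\ge0$. Let $d$ be the dimension of $\theta=(\beta,\sigma_0^2,\dots,\sigma_r^2)$, and let $N=\sum_in_i$. An outlier is a group whose response vector has been replaced. Nothing is assumed about the sizes $n_i$ or the matrices $X_i$ and $Z_{ij}$.

In computing $M$, we restrict each normal density to the set where the squared Mahalanobis distance is at most
\[
\tau=2N+4\xi+4\ln(2n),
\]
and renormalize. This device is used only to verify \ref{A1}. All statements below concern the untruncated model (\ref{eq:lmm}).

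\subsection{Minimax efficiency}

\begin{theorem}\label{th:lmm}
Consider the model (\ref{eq:lmm}) with an arbitrary design.
\begin{itemize}
\item[(i)] For any parameter set and any $A\ge\max(2,\ln N)$, the conclusions of Theorem~\ref{th:main} and Corollary~\ref{cor} hold with $\nu=d$ and a larger universal constant $C_0$.
\item[(ii)] Let $\Theta$ be the product of a convex set of fixed effects and a convex set of variance components. Let $\varphi$ be a linear function of either. If $0<\eta<1$ and $\xi\ge C\eta^{-2}d\ln(2N)$, then there is an integer $\kappa\le Cd/\eta^2$ such that
\[
\frac{1-\eta}2\,\omega(m-\kappa,\xi)\ \le\ r^*(m,\xi)\ \le\ \frac{1+\eta}2\,\omega(m+\kappa,\xi).
\]
The upper bound holds for all $m$, and the lower bound for $m\ge\kappa$.
\end{itemize}
\end{theorem}

The formula is especially simple when the variance components are known. Put $v_i=|V_i^{-1/2}X_i(\beta'-\beta)|$. By symmetry and by concavity in $(1/s,1/t)$, one may take $s=t$ and $a=-s$ in (\ref{eq:dual}). Integration gives
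\[
D_\xi=\sup_{s>0}\frac2s\Big\{-\sum_i\ln B(v_i,s)-\xi\Big\},
\]
where $B(0,s)=1$ and, for $v>0$,
\[
B(v,s)=e^{-s/2}\Phi\Big(\frac v2-\frac sv\Big)+e^{s/2}\Phi\Big(-\frac v2-\frac sv\Big)+e^{-v^2/8}\Big\{2\Phi\Big(\frac sv\Big)-1\Big\}.
\]
Its two extremes are classical. First, $D_\xi=0$ exactly when $\sum_iv_i^2\le8\xi$. For unrestricted $\beta$, the value $\omega(0,\xi)/2$ is therefore $\sqrt{2\xi}$ times the standard deviation of generalized least squares. Second, for $n$ observations from $N(\beta,1)$ with $m/n\to\varepsilon<1/2$ and $\xi=o(n)$, (\ref{eq:old}) gives $\omega/2\to\Phi^{-1}(1/2+\varepsilon)$. This is the maximum bias of the median.

\subsection{Influence of the outlying groups}

To see how the design enters, define for a pair $\theta,\theta'$
\begin{equation}\label{eq:v}
v_i^2=|V_i^{-1/2}X_i(\beta'-\beta)|^2+\|V_i^{-1/2}(V_i'-V_i)V_i^{-1/2}\|_F^2 ,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. Up to a constant factor, $v_i$ is the length of $\theta'-\theta$ in the Fisher information of group $i$. Let $v^{(a)}$ be the vector $v$ with its $\lceil a\rceil$ largest entries set to zero, and put
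\[
J_a(v)=\min\Big\{\frac{\|x\|_2}{\sqrt\xi}+\frac{\|z\|_1}m:\ x+z=v^{(a)}\Big\}.
\]

\begin{theorem}\label{th:rate}
Consider the model (\ref{eq:lmm}) with an arbitrary design.
\begin{itemize}
\item[(i)] Let $m\ge\xi\ge1$. If $J_m(v)\le1/8$, then $D_\xi(\theta,\theta')\le2m$. If $D_\xi(\theta,\theta')\le2m$, then $J_{Cm}(v)\le C$.
\item[(ii)] Fix $\theta$ and $\xi>0$. On the set $\{\theta':D_\xi(\theta,\theta')\le2m\}$, the vector $\beta'$ is bounded if $2m<\min_{b\ne0}\#\{i:X_ib\ne0\}$. The component $\sigma_j'^2$ is bounded above if $2m<\#\{i:Z_{ij}\ne0\}$, where $Z_{i0}=I_{n_i}$.
\end{itemize}
\end{theorem}

Let $v_{(1)}\ge v_{(2)}\ge\cdots$ be the ordered entries. The formula of \citet{Ho70} states that, up to universal factors and for integer $a$,
\begin{equation}\label{eq:holm}
J_a(v)\asymp\frac1m\sum_{a<i\le a+m^2/\xi}v_{(i)}+\frac1{\sqrt\xi}\Big(\sum_{i>a+m^2/\xi}v_{(i)}^2\Big)^{1/2}.
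\end{equation}
The outliers thus divide the groups into three classes. The most informative groups, about $m$ of them, are lost. The next $m^2/\xi$ contribute only through the sum of the $v_i$. The others contribute their full Fisher information.

The thresholds in (ii) are the best possible. Once $2m$ reaches one of them, the two contaminations can together erase every group affected by an arbitrarily large change of the parameter. So for $A=\max(2,\ln N)$ and $\xi\le dA$, on the event of Theorem~\ref{th:main}(ii), $\hat\theta$ resists explosion to within $O(d)$ groups of the optimum.

\subsection{A Particular Example of the LMM}

Consider the one-way model $Y_{il}=\mu+u_i+e_{il}$, with all $n_i\ge2$ and all three parameters unknown. Let $w_i=(\sigma_1^2+\sigma_0^2/n_i)^{-1}$, and write $\Delta$ for differences of parameters. Then (\ref{eq:v}) becomes
\[
v_i^2=w_i(\Delta\mu)^2+w_i^2\Big(\Delta\sigma_1^2+\frac{\Delta\sigma_0^2}{n_i}\Big)^2+(n_i-1)\Big(\frac{\Delta\sigma_0^2}{\sigma_0^2}\Big)^2 .
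\]
Since $w_i/n_i\le1/\sigma_0^2$, we have $v_i\ge\sqrt{w_i}|\Delta\mu|$ and $v_i\ge w_i|\Delta\sigma_1^2|/2$. Let $m\ge\xi_+$, so that $\kappa\le m$, and compute $J$ with $\xi_+$ in place of $\xi$. By Theorems~\ref{th:lmm} and \ref{th:rate}, with probability at least $1-e^{-\xi}$,
\[
|\hat\mu-\mu|\le\frac C{J_{Cm}(\sqrt w)},\qquad|\hat\sigma_1^2-\sigma_1^2|\le\frac C{J_{Cm}(w)} .
\]
In the other direction, increasing $\mu$ by $1/\{8J_m(\sqrt w)\}$, or $\sigma_1^2$ by $1/\{8J_m(w)\}$, gives a pair with $D_{\xi_+}\le2m$. Theorem~\ref{th:test}(ii) applies to this pair with $m+\kappa$ outliers. The boundary case $\sigma_1^2=0$ is included.

For instance, take $m^2$ groups of size $m$ and $m^3$ groups of size two, with $\sigma_1^2=0$, $\sigma_0^2=1$ and $\xi$ fixed. Formula (\ref{eq:holm}) gives $\hat\sigma_1^2=O(m^{-2}\sqrt{\ln m})$. The alternative $\sigma_1^2=m^{-3/2}$ has a sum of squared Hellinger distances $O(m)$ and a sum of total variation distances $O(\sqrt n)$. Both earlier bounds therefore allow an error of order $m^{-3/2}$. Up to the logarithm, this is larger by a factor $n^{1/6}$.

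\section{Conclusions}
\label{sec:concl}

Robust estimation from independent non-homogeneous observations is governed by the divergence (\ref{eq:D}). The optimal downweighting clips the log-likelihood ratio of every group to the same width, so no tuning constant needs to be matched to the group sizes. One statistic yields confidence sets, estimators with the minimax constant for a given $m$, and an estimator that adapts to $m$.

The results have two limitations. For the LMM, the exact constant is obtained when $\xi$ is large compared with $d\ln N$. At a fixed confidence level, replacing $\xi$ by $\xi_+$ in (\ref{eq:holm}) costs up to a factor of order $\sqrt{d\ln N}$, and we have not shown that this logarithm is necessary for the LMM. Also, the estimator solves a non-convex min--max problem, for which we give no efficient algorithm.

\section*{Supplementary Material}

\subsection*{SM--1\quad The dual formula}

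We write $Pf=\int f\,dP$.

\begin{lemma}\label{lem:dual}
We have $d_{s,t}(p,q)=\min_{R,S}\{\|R-S\|+K(R,P)/s+K(S,Q)/t\}$.
\end{lemma}

\begin{proof}
For all $R,S$ we have $\|R-S\|\ge Sg-Rg$. Jensen's inequality gives
\[
K(R,P)\ge sRg-\ln Pe^{sg},\qquad K(S,Q)\ge-tSg-\ln Qe^{-tg}.
\]
So the minimum is at least $d_{s,t}$.

Now let $R$ and $S$ have densities proportional to $pe^{sg}$ and $qe^{-tg}$. The last two inequalities become equalities. By (\ref{eq:offset}), the ratio of the density of $S$ to that of $R$ is $(q/p)e^{-\psi_a}$. It exceeds one only where $g=1$, and is below one only where $g=0$. Hence $\|R-S\|=Sg-Rg$.
\end{proof}

For $x,z\ge0$, let
\[
F(x,z)=\inf_{(R_i,S_i)}\sum_i\{\|R_i-S_i\|+xK(R_i,P_{i,\theta})+zK(S_i,P_{i,\theta'})\},
\]
where the infimum is over measures for which the divergences are finite. The function $F$ is concave, nondecreasing and at most $n$. By Lemma~\ref{lem:dual}, $F(1/s,1/t)=\sum_id_{s,t}(f_{i,\theta},f_{i,\theta'})$. Clearly $F(x,z)\le D_\xi+(x+z)\xi$.

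The minimum in (\ref{eq:D}) is a finite, convex, nonincreasing function of the two constraint levels on $[0,\infty)^2$. It has a subgradient $(-x,-z)$ at the interior point $(\xi,\xi)$. For these $x,z\ge0$,
\begin{equation}\label{eq:lagr}
D_\xi=F(x,z)-(x+z)\xi .
\end{equation}
Since $F$ is nondecreasing, this value is approached with positive $x,z$. This proves (\ref{eq:dual}).

\subsection*{SM--2\quad Proof of Theorem~\ref{th:test}}

(i) Choose $s,t$ for which the expression in (\ref{eq:dual}) exceeds $2m$, and put
\[
u=\frac1s\Big(\sum_i\ln P_{i,\theta}e^{sg_i}+\xi\Big),\qquad u'=-\frac1t\Big(\sum_i\ln P_{i,\theta'}e^{-tg_i}+\xi\Big).
\]
Then $u'-u>2m$. By Markov's inequality, $\sum_ig_i(Y_i)$ is at most $u$ under $\theta$, and at least $u'$ under $\theta'$, each with probability at least $1-e^{-\xi}$. The outliers change this sum by at most $m$. It suffices to compare it with $(u+u')/2$.

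(ii) Let $R_i,S_i$ attain (\ref{eq:D}). We first make their likelihood ratios bounded. Let $L=dR_i/dP_{i,\theta}$ and $\phi(x)=x\ln x-x+1$, so that $K(R_i,P_{i,\theta})=P_{i,\theta}\phi(L)$. Clip $L$ to an interval $[b,e^A]$, with $b\in[0,1]$ chosen so that the mean remains one. This does not increase $\phi(L)$ anywhere. It moves $R_i$ in total variation by
\[
P_{i,\theta}(L-e^A)_+\le K(R_i,P_{i,\theta})/A,
\]
because $\phi(x)\ge A(x-e^A)_+$. Treat the $S_i$ in the same way. The new measures satisfy the constraints in (\ref{eq:D}), have likelihood ratios at most $e^A$, and satisfy $\sum_i\|R_i-S_i\|\le2m$.

For $x\le e^A$ we have $x\ln^2x\le(A+2)\phi(x)$. For $x=e^{-u}\le1$ this follows from $e^u\ge1+u+u^2/2$, and for $x=e^u\ge1$ from $(2+u)e^{-u}\ge2-u$. Under $\bigotimes R_i$, the log-likelihood ratio with respect to $\bigotimes P_{i,\theta}$ therefore has mean at most $\xi$ and variance at most $2A\xi$. By Chebyshev's inequality it exceeds $\Lambda=\xi+4\sqrt{A\xi}$ with probability at most $1/8$. The same holds for the $S_i$.

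Couple $R_i$ and $S_i$ maximally, independently over $i$. The number of disagreements is a sum of independent Bernoulli variables with mean at most $2m$. Such a sum has a median no larger than the ceiling of its mean \citep{JS68}. So it is at most $2m$ with probability at least $1/2$.

Restrict the coupling to the event that there are at most $2m$ disagreements and both log-likelihood ratios are at most $\Lambda$. Multiply it by $e^{-\Lambda}$. This gives a measure $\Gamma$ on pairs $(y,y')$, of mass at least $e^{-\Lambda}/4$, whose marginals are bounded above by $\bigotimes P_{i,\theta}$ and $\bigotimes P_{i,\theta'}$.

To each pair associate the vector that equals $y'$ at the first $m$ disagreements and $y$ elsewhere. It is within $m$ coordinates of both. By disintegrating $\Gamma$, each hypothesis can be contaminated so that the law of $\tilde Y$ is bounded below by the image of $\Gamma$ under this map. The two error probabilities of any test then add up to at least $e^{-\Lambda}/4$. Finally, $e^{-\Lambda}/8>e^{-\Lambda-4A}$. \qed

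\subsection*{SM--3\quad Proof of Theorem~\ref{th:main}}

If $\kappa>n$, then $M\equiv0$, and the theorem holds because $D_{\xi_+}\le n$. Assume $\kappa\le n$. In particular $\nu\le n\le e^A$.

(i) Exchanging the hypotheses turns $g_i$ into $1-g_i$. Therefore
\[
M(\theta;y)+M(\theta';y)\ge T_{jk}(\theta,\theta';y)+T_{kj}(\theta',\theta;y)=F(j/\xi_+,k/\xi_+)-j-k .
\]
Take $x,z$ from (\ref{eq:lagr}) at the level $\xi_+$. Since $F\le n$, both $x\xi_+$ and $z\xi_+$ are at most $n$. Choose $j=\max(\kappa,\lceil x\xi_+\rceil)$ and $k=\max(\kappa,\lceil z\xi_+\rceil)$. The right side is then at least $F(x,z)-(x+z)\xi_+-2\kappa=D_{\xi_+}-2\kappa$.

(ii) Changing one coordinate of $y$ changes $M(\theta;y)$ by at most one. If $M(\theta;Y)=0$, then $M(\hat\theta;\tilde Y)\le M(\theta;\tilde Y)\le m$, and (i) gives (\ref{eq:main}). It remains to prove that $M(\theta;Y)=0$ with probability at least $1-e^{-\xi}$.

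Write $P_i=P_{i,\theta}$. For given $j,k$, put $\lambda=s+t$ and $\gamma=s/\lambda$, and note that $s,t\le A$. Let $\psi_i^{\theta'}$ be the clipped log-likelihood ratio, with its offset $a_i^{\theta'}$. The inequality $T_{jk}\le0$ is equivalent to
\begin{equation}\label{eq:goal}
W(\psi^{\theta'}):=\sum_i\big[\gamma\psi_i^{\theta'}(Y_i)-\ln P_ie^{\gamma\psi_i^{\theta'}}\big]\le\xi_+ .
\end{equation}
We apply \ref{A1} with
\[
H=6A+\sqrt{A\xi/\nu},\qquad\zeta=e^{-H},
\]
and use the pseudo-metric $\varrho(\theta',\theta'')=\sum_iP_i\{\bar L_{\theta'}(i,\cdot)\ne\bar L_{\theta''}(i,\cdot)\}$. Steps 1 and 2 adapt the sampling arguments of \citet{Du78} and \citet{VC71}. Step 3 controls the offsets, which \ref{A1} does not mention.

\medskip\noindent\emph{Step 1: a partition of $\Theta$.}
Suppose that $\mathcal N\ge2$ parameters are pairwise more than $\zeta$ apart. Draw $l=\lceil2\ln\mathcal N/\zeta\rceil$ independent copies of $Y$. Two of the corresponding functions $\bar L$ agree at all sampled points with probability at most $e^{-l\zeta}\le\mathcal N^{-2}$. So some sample separates all of them, and $\mathcal N\le(nl/\zeta)^\nu$. Since $\nu\ln\ln\mathcal N\le\nu\ln(2\nu)+\frac12\ln\mathcal N$, we obtain
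\[
\ln\mathcal N\le2\nu\ln(6n\nu/\zeta^2)\le C\nu H .
\]
A maximal separated family thus partitions $\Theta$ into at most $e^{C\nu H}$ cells, each within distance $\zeta$ of its centre.

\medskip\noindent\emph{Step 2: few disagreements in the sample.}
Let $\mathcal E$ be the event that, for some pair with $\varrho\le\zeta$, the two functions $\bar L$ disagree at $u$ or more of the points $(i,Y_i)$. Draw $l=\lfloor1/(2\zeta)\rfloor$ further copies of $Y$. On $\mathcal E$, with conditional probability at least $1/2$, the pair has no disagreement on these copies.

Now condition on the $l+1$ unordered values of each coordinate. There are at most $\{n(l+1)/\zeta\}^{2\nu}\le e^{6\nu H}$ patterns of disagreement. A pattern with at least $u$ points lies wholly in the original sample with probability at most $(l+1)^{-u}\le e^{-uH/2}$. Hence
\[
\Pr(\mathcal E)\le2e^{6\nu H-uH/2}\le e^{-\xi}/2\qquad\text{for }u=\lceil12\nu+2(\xi+2)/H\rceil .
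\]

\medskip\noindent\emph{Step 3: one test for each cell.}
Fix $i,j,k$ and a cell with centre $\theta^0$. Regard $\psi_a$ as a function of the likelihood ratio $L$, and put
\[
\chi_a(L)=L\big\{e^{-(1-\gamma)\psi_a(L)}-e^{-(1-\gamma)(a+\lambda)}\big\}.
\]
For $a\in[-\lambda,0]$, each of $\psi_a$, $e^{\gamma\psi_a}$ and $\chi_a$ is constant on $[e^{2A},\infty)$. Each has Lipschitz constant and oscillation at most $e^{2A}$. The difference of the two sides of (\ref{eq:offset}) is
\[
G_{\theta'}(a)=P_ie^{\gamma\psi_a(L_{\theta'})}-P_i\chi_a(L_{\theta'})-e^{-(1-\gamma)(a+\lambda)} .
\]
This holds also when $P_{i,\theta'}$ has a part singular to $P_i$, because $\psi_a=a+\lambda$ there.

For two members of the cell, the functions $L$ differ by at most $2\zeta$ outside a set of $P_i$-probability at most $2\zeta$. Each expectation above therefore varies over the cell by at most $\epsilon=4\zeta e^{2A}$, and $G(a)$ varies by at most $2\epsilon$.

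Let $a_i^+$ be the supremum of the offsets $a_i^{\theta'}$ over the cell. Each offset is a zero of its own $G$. By continuity, $G_{\theta'}(a_i^+)\le2\epsilon$ for every $\theta'$ in the cell. The right side of (\ref{eq:offset}) is nonincreasing in $a$, so
\[
P_ie^{\gamma\psi_{a_i^+}(L_{\theta'})}-P_ie^{\gamma\psi_i^{\theta'}}\le G_{\theta'}(a_i^+)-G_{\theta'}(a_i^{\theta'})\le2\epsilon .
\]
Define $\psi_i^0=\psi_{a_i^+}(L_{\theta^0})$, which depends only on the cell and on $i,j,k$. Then $P_ie^{\gamma\psi_i^0}\le P_ie^{\gamma\psi_i^{\theta'}}+3\epsilon$. As $\gamma\psi_i^{\theta'}\ge-s\ge-A$,
\[
\sum_i\ln P_ie^{\gamma\psi_i^0}-\sum_i\ln P_ie^{\gamma\psi_i^{\theta'}}\le3n\epsilon e^A\le1 .
\]
Moreover $\psi_i^{\theta'}\le\psi_{a_i^+}(L_{\theta'})$. Thus $\gamma\psi_i^{\theta'}-\gamma\psi_i^0$ is at most $2\zeta e^{2A}\le1/n$ where $\bar L_{\theta'}=\bar L_{\theta^0}$, and at most $\gamma\lambda\le A$ elsewhere. Outside $\mathcal E$ we obtain
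\[
W(\psi^{\theta'})\le W(\psi^0)+2+Au\qquad\text{for all $\theta'$ in the cell.}
\]

\medskip\noindent\emph{Step 4: the union bound.}
We have $\E e^{W(\psi^0)}=1$. With probability at least $1-e^{-\xi}/2$, therefore, $W(\psi^0)\le\xi+\ln(2n^2)+C\nu H$ for all cells and all $j,k$. Combining this with Steps 2 and 3, with probability at least $1-e^{-\xi}$ and for all $\theta',j,k$,
\[
W(\psi^{\theta'})\le\xi+C(\nu H+A\xi/H)\le\xi+C\big(\nu A+\sqrt{\nu A\xi}\big).
\]
This gives (\ref{eq:goal}) when $C_0$ is large enough. \qed

\subsection*{SM--4\quad Proof of Theorem~\ref{th:lmm}}

(i) We may assume $\xi\le nA$, since otherwise $\kappa>n$. We first verify \ref{A1} for the truncated model. Let $\zeta\le e^{-A}$, so that $N\le1/\zeta$ and $\tau\le C\zeta^{-2}$.

At a point $(i,y)$, let $\delta\le\tau$ and $\delta'$ be the squared Mahalanobis distances under $\theta$ and $\theta'$. Let $\Lambda=\ln(\det V_i'/\det V_i)$. The mass removed by truncation does not depend on the parameter, so the likelihood ratio is
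\[
e^{(\delta-\delta'-\Lambda)/2}\,1\{\delta'\le\tau\}.
\]
Clipping $\Lambda$ at $\pm\{\tau+2\ln(2/\zeta)\}$ changes $L_{\theta'}$ by at most $\zeta/2$. In the exponent, round $\delta'$ and the clipped $\Lambda$ down to multiples of $\zeta^2/2$. This changes $L_{\theta'}$ by at most another $\zeta/2$, because $x\mapsto\min(e^x,1/\zeta)$ has Lipschitz constant $1/\zeta$. Call the result $\bar L_{\theta'}$.

Its value is determined by at most $C\zeta^{-5}$ comparisons of $\delta'$ or $\det V_i'$ with constants. By Cramer's rule, each comparison is the sign of a polynomial in $\theta'$ of degree at most $N+1$. Any $l$ polynomials of degree at most $N+1$ in $d$ variables have at most $(CNl)^d$ sign vectors \citep{Wa68,PR93}. On $b$ points there are thus at most $(Cb\zeta^{-6})^d$ restrictions, and \ref{A1} holds with $\nu=Cd$.

Apply Theorem~\ref{th:main} to the truncated model at the level $\xi+1$. We have $\Pr(\chi^2_{n_i}>\tau)\le2^{n_i/2}e^{-\tau/4}\le e^{-\xi}/(2n)$. So under (\ref{eq:lmm}) all groups lie in their truncation sets with probability at least $1-e^{-\xi}/2$, and conditionally they follow the truncated model. The total failure probability is at most $e^{-\xi}/2+e^{-\xi-1}\le e^{-\xi}$.

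Passing from the truncated to the normal distributions increases each finite sum $\sum_iK(R_i,P_{i,\theta})$ by at most $\ln2$. Hence, for every $x>0$, $D_{x+1}$ for the normal model is at most $D_x$ for the truncated one. Enlarging $C_0$ absorbs these changes. The lower bound in (\ref{eq:minimax}) does not use \ref{A1}.

(ii) We claim that
\begin{equation}\label{eq:scale}
\omega(m,\xi')\le(2\xi'/\xi-1)\,\omega(m,\xi)\qquad\text{for }\xi'\ge\xi>0 .
\end{equation}
Given $\theta,\theta'$, let $\bar\beta=(\beta+\beta')/2$ and $\bar V_i=(V_i+V_i')/2$. For $u\in(0,1]$, apply to group $i$ the Markov kernel
\[
y\mapsto\sqrt u\,y+(1-\sqrt u)X_i\bar\beta+\sqrt{1-u}\,G_i,\qquad G_i\sim N(0,\bar V_i).
\]
It maps the two distributions to members of the model whose parameters lie in $\Theta$, by convexity. The difference of the fixed effects is multiplied by $\sqrt u\ge u$, and that of the variance components by $u$. Total variation distances do not increase.

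We use the following form of the Gaussian logarithmic Sobolev inequality \citep{Gr75}. If $G$ is standard normal, the kernel $z\mapsto\rho z+\sqrt{1-\rho^2}\,G$ multiplies $K(\cdot,N(0,I))$ by at most $\rho^2$. Split the added noise into independent parts with covariances $(1-u)V_i/2$ and $(1-u)V_i'/2$. After standardizing $P_{i,\theta}$, the first part acts as this kernel with $\rho^2=2u/(1+u)$. The second part cannot increase $K$. The same argument applies to $\theta'$.

With $u=\xi/(2\xi'-\xi)$ we have $\rho^2\xi'=\xi$. So $D_\xi$ of the new pair is at most $D_{\xi'}(\theta,\theta')$, and (\ref{eq:scale}) follows.

Now take $A=c\eta^2\xi/d$, with $c$ so small that $\xi>C_0^2dA$ and both $\xi_+/\xi$ and $\xi/\xi_-$ are at most $1+\eta/2$. The assumption on $\xi$ gives $A\ge\max(2,\ln N)$, and $\kappa\le Cd/\eta^2$. Combine (\ref{eq:minimax}) with (\ref{eq:scale}). \qed

\subsection*{SM--5\quad Proof of Theorem~\ref{th:rate}}

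Standardize group $i$, so that its two distributions are $P=N(0,I)$ and $Q=N(\mu,I+\Delta)$, with $v^2=|\mu|^2+\|\Delta\|_F^2$. If $v\le1/2$, the formula for the divergence between normal laws gives $K(Q,P)\le v^2/2$. By Pinsker's inequality, $\|P-Q\|\le2v$ for every $v$.

Conversely, the half-space through $\mu$ orthogonal to $\mu$ gives $\|P-Q\|\ge\Phi(|\mu|)-1/2$. Taking differences of two independent copies gives
\[
2\|P-Q\|\ge\|N(0,I)-N(0,I+\Delta)\|\ge\min(1,\|\Delta\|_F)/100,
\]
where the last inequality is Theorem 1.1 of \citet{DMR18}. Thus $\|P-Q\|\ge c\min(1,v)$.

(i) Suppose that $J_m(v)\le1/8$, with minimizers $x,z\ge0$. In the following groups, take $R_i=P_{i,\theta}$ and $S_i=P_{i,\theta'}$:
\begin{itemize}
\item the $m$ deleted groups, which contribute at most $m$ to (\ref{eq:D});
\item the other groups with $z_i\ge v_i/2$, which contribute at most $4\|z\|_1\le m/2$;
\item the remaining groups with $v_i>1/2$, which have $x_i>1/4$ and so number at most $16\|x\|_2^2\le m/4$.
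\end{itemize}
In all other groups take $R_i=S_i=P_{i,\theta'}$. Their Kullback--Leibler divergences add up to at most $2\|x\|_2^2\le\xi$. Hence $D_\xi\le2m$.

Suppose instead that $D_\xi\le2m$. The triangle and Pinsker inequalities give $c\min(1,v_i)\le x_i+z_i$, with $x,z\ge0$, $\|z\|_1\le2m$ and $\|x\|_2\le\sqrt{2\xi}$. At most $4m/c+8\xi/c^2\le Cm$ groups have $v_i\ge1$. The others satisfy $v_i\le(x_i+z_i)/c$, so $J_{Cm}(v)\le(2+\sqrt2)/c$.

(ii) Suppose that $|\beta'|\to\infty$ along a sequence. We may assume that $\beta'/|\beta'|\to b$. Whenever $X_ib\ne0$, the $P_{i,\theta'}$-probability of every ball tends to zero, whatever the variance components are. So $\|P_{i,\theta}-P_{i,\theta'}\|\to1$. Apply the inequality
\begin{equation}\label{eq:small}
R(E)\le\frac{K(R,P)+\ln2}{\ln\{1/P(E)\}}
\end{equation}
to separating events and their complements. It shows that $\|R_i-S_i\|\to1$ for all measures allowed in (\ref{eq:D}). Hence $\liminf D_\xi\ge\#\{i:X_ib\ne0\}$. If $\sigma_j'^2\to\infty$, the same argument applies to every group with $Z_{ij}\ne0$. \qed

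\subsection*{SM--6\quad The assumption and the correction terms}

\emph{VC classes.} Take $\bar L_{\theta'}=\zeta\,\#\{1\le l\le\zeta^{-2}:f_{i,\theta'}>l\zeta f_{i,\theta}\}$. By Sauer's lemma there are at most $(b\zeta^{-2}+1)^V\le(b/\zeta)^{3V}$ restrictions to $b$ points.

\emph{Lipschitz models.} Let $\Theta$ lie in the unit ball of $\mathbb R^d$, and let $\ln f_{i,\theta}(y)$ have Lipschitz constant at most $e^A$ in $\theta$. Rounding $\theta'$ to a $\zeta^3$-net gives \ref{A1} with $\nu=4d$.

This covers the logistic model with a normal random intercept, parametrized by its standard deviation, when the parameters and covariates are bounded. Let $G$ be the standardized intercept. The gradient of $\ln f_{i,\theta}(y)$ is $O\{n_i(1+\E[|G|\mid y])\}$. The posterior density of $G$ is at most $1/f_{i,\theta}(y)=e^{O(n_i)}$ times its prior density, so $\E[|G|\mid y]=O(\sqrt{n_i})$. One may therefore take $A=O(\ln N)$, with a constant depending on the bounds.

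\emph{The logarithm in $\xi_+$.} Divide $n=b^2$ normal observations of unit variance into $b$ equal blocks. Let one unknown block have mean $\sqrt{(\ln b)/b}$ and the others mean zero. This class has VC dimension one. The standardized mean of the special block is about $\sqrt{\ln b}$, while the largest of the others is about $\sqrt{2\ln b}$. Even without outliers, every estimator therefore chooses a wrong block with worst-case probability tending to one. Apply (\ref{eq:old}) to the $2b$ coordinates at which two parameters differ. It gives $D_\xi\ge c\sqrt{b\ln b}$ for $\xi\le(\ln b)/10$ and large $b$.

\emph{The additive term $\kappa$.} Let each $Y_i$ be normal with its own unknown mean and variance, so that $\nu=O(n)$. Draw the log-variances uniformly from $[0,H]$, and the means uniformly from an interval of length $e^H$. As $H\to\infty$, the data become independent of the variances. So every estimate of a log-variance has an error tending to infinity in probability. By (\ref{eq:small}), $D_\xi(\theta,\hat\theta)\to n$ in probability for every fixed $\xi$, although $m=0$.

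\end{document}
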